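\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{fact}{Fact}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\mathbb{F}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A Short Proof that Polar Codes Achieve the Han-Kobayashi Region
for Finite Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirche, Morgan, and Wilde showed that polar codes with successive
cancellation decoding achieve the Han-Kobayashi region of the two-user
classical-quantum interference channel. We give a short proof, for
arbitrary finite input alphabets and finite-dimensional outputs, in which
the only polarization result used is the one for a single user. Each
receiver time-shares between the corner points of its own multiple access
region, without regard to the other receiver. One layer of CNOT gates
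then makes their frozen sets agree. Monotone chain rules, path scaling,
and recursive alignment are not needed. The argument covers any fixed
number of senders and receivers, and hence finite compound multiple
access channels whose state is known to the receiver. At length $n$,
encoding takes $O(n\log n)$ operations and the average error probability
is eventually below $2^{-n^\beta}$ for any $\beta<1/2$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{receiver} who holds a classical signal can subject it to
many tests at once. With a quantum signal the tests need not commute, and
so coding arguments that decode several messages simultaneously are hard
to carry over to quantum channels. Decoding the messages one after
another is much easier, since a measurement with a nearly certain outcome
hardly disturbs the state.

Winter used this observation to reach the corner points of the rate
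region of the classical-quantum multiple access channel (cq-MAC), and
obtained the rest of the region by time sharing \cite{W01}. The
interference channel is harder. The Han-Kobayashi strategy \cite{HK81}
asks for codes that work on two three-sender MACs at once, and a corner
of the intersection of their regions need not be a corner of either one.
The quantum version of the region was formulated in \cite{FHSSW12} and
shown to be achievable by Sen \cite{S11}. General simultaneous decoders
are now available as well \cite{S21,W26}. Whether successive decoding
suffices is a separate question, and ordinary rate splitting does not
settle it \cite{FS12,WKCPS17}.

Hirche, Morgan, and Wilde \cite{HMW16} gave a positive answer with polar
codes \cite{A09,WG13}, following the classical construction of Wang and
\c{S}a\c{s}o\u{g}lu \cite{WS14}. That construction first finds, for each
receiver, a monotone chain rule \cite{A12} that interleaves the bits of
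the three senders at the desired rates. It then scales these rules so
that they polarize. Finally, it aligns the good indices of the two
receivers by a recursion that treats one sender at a time and must
respect both decoding orders. There are two other classical routes.
Zheng \emph{et al.}\ \cite{ZLCT16} use chaining in place of the
recursion, together with two-sender monotone chain rules and a case
analysis of the region. Wang \emph{et al.}\ \cite{WKCPS17} split the
inputs into superposition layers and stagger the codewords across layers
and blocks.

In this work we show that corner points are enough. We let each receiver
choose its own order of the senders in each of $T$ polar blocks. If
receiver $r$ can then decode a given sender at rate $I_{r,t}$ in block
$t$, coding block by block yields only the left-hand side of
\begin{equation}\label{minsum}
\frac1T\sum_t\min_r I_{r,t}\;\le\;\min_r\frac1T\sum_t I_{r,t}.
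\end{equation}
This is the usual objection to time sharing, and to rate splitting
\cite[Remark~2]{WKCPS17}. However, the polar transform does not depend on
the decoding order. The order only determines which bits the receiver
must be told in advance. We therefore treat the $T$ blocks as one
\emph{frame} and chain whole frames. Chaining is sensitive only to the
\emph{number} of bits that each receiver needs per frame, so it attains
the right-hand side of \eqref{minsum}. Moreover, each frame is decoded
completely before the next is touched, so all senders can be chained at
once and no conflict between decoding orders can arise.

The ingredients are known. The corner point argument is the greedy
argument of Edmonds \cite{E70}. Chaining is due to Hassani and Urbanke
\cite{HU13}, and we use it as Ye and Barg \cite{YB14} did for a single
source with several decoders, including their induction on the decoders.
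Receiver-specific time-shared orders also appear, for Gaussian channels,
in \cite{C26}. Our contribution is the observation that time sharing
inside the frames of a chain replaces all of the multi-user polarization
in \cite{WS14,HMW16}. We prove every multi-user step. The only coding
theorem we quote is the single-user result of \cite{WG13}, on which
\cite{HMW16} also rests.

Section~\ref{prel} sets up the model and recalls that result.
Section~\ref{mac} treats each receiver separately, and
Section~\ref{comp} reconciles the receivers. We deduce the Han-Kobayashi
region in Section~\ref{int} and conclude in Section~\ref{concl}.

\section{Preliminaries}\label{prel}

\subsection{Notation and definitions}

Throughout, alphabets are finite, Hilbert spaces are finite-dimensional,
and logarithms are to base two. We write $[n]=\{1,\dots,n\}$, and $u[A]$
for the entries of a vector $u$ with indices in $A$, in increasing order.
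For a set $S$ of senders, $X_S=(X_j)_{j\in S}$. The symbols $H$ and $I$
denote von Neumann entropy and quantum (conditional) mutual information.
The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and
$\|\cdot\|_2$ is the Hilbert-Schmidt norm.

\subsection{Classical-quantum multi-user channels}

One model covers all the channels we need. A \emph{network} with $K$
senders and $L$ receivers is a memoryless channel
\begin{equation}
(q,x_1,\dots,x_K)\to\rho_{q,x_1,\dots,x_K}^{B_1\cdots B_L},
\end{equation}
together with nonempty sets $D_1,\dots,D_L$ whose union is $[K]$. Sender
$j$ chooses $x_j$. Receiver $r$ holds $B_r$ and must decode the messages
of the senders in $D_r$. The symbol $q$ is the usual coded time-sharing
parameter: a code of length $n$ includes a fixed sequence $q^n$ known to
everyone. The error probability of a code is the probability that some
receiver errs when the messages are independent and uniform.

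An input distribution $p(q)\prod_jp_j(x_j|q)$ defines a state on
$QX_1\cdots X_KB_1\cdots B_L$. We call nonnegative rates
$(R_1,\dots,R_K)$ \emph{admissible} if, for some such distribution,
\begin{equation}\label{region}
\sum_{j\in S}R_j\le I(X_S;B_r|X_{D_r\setminus S}Q)
\end{equation}
for all $r\in[L]$ and all $S\subseteq D_r$.

\subsection{Polar codes for classical-quantum channels}\label{single}

Let $W$ be a channel with binary input $Y$ and quantum output $C$, and
let $I(W)=I(Y;C)$ for uniform $Y$. For $N$ a power of two, let $G_N$ be
Ar\i kan's transform \cite{A09}. It is an invertible $N\times N$ binary
matrix that can be applied in $O(N\log N)$ operations. Send $UG_N$
through $N$ copies of $W$, with $U$ uniform on $\bF_2^N$. The $i$th
\emph{split channel} has input $U_i$ and output $C^NU_1\cdots U_{i-1}$.
Given $\gamma\in(0,1/2)$, call the index $i$ \emph{good} if the two
output states of this channel satisfy $\sqrt F\le2^{-N^\gamma}$.

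\begin{fact}[Wilde and Guha \cite{WG13}]
For fixed $W$ and $\gamma\in(0,1/2)$, at least $NI(W)-o(N)$ indices are
good.
\end{fact}

The optimal (Helstrom) test between two equiprobable states is a
two-outcome projective measurement, and it errs with probability at most
$\frac12\sqrt F$ \cite{FG99}. At a good index it therefore finds $U_i$
with error probability at most $2^{-N^\gamma}$. Its projectors are
spectral projectors of the difference of the two states, so they are
block diagonal in every classical register of the output. In other words,
the classical values select a projective measurement on the remaining
quantum systems.

Our polar codes have the same components as those of \cite{HMW16}. Each
sender fills a vector with message bits and fixed \emph{frozen} bits,
applies some CNOT gates and then copies of $G_N$, and maps the result to
channel inputs symbol by symbol. A \emph{successive cancellation decoder}
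determines the inputs to these copies of $G_N$ one bit at a time. Each
bit is either computed from frozen bits and earlier decisions, or
obtained from the Helstrom measurement of a split channel.

\section{Polar codes for the cq-MAC}\label{mac}

Fix a network, admissible rates with their input distribution, and
$\delta>0$. In this section every receiver chooses its own frozen sets,
so that it faces only its own MAC.

\subsection{Corner points and approximations}

For an ordering $\pi$ of $D_r$, let $P(\pi,j)$ be the set of senders that
precede $j$. The corresponding corner point $I_r^\pi$ has coordinates
\begin{equation}
I^\pi_{r,j}=I(X_j;B_r|X_{P(\pi,j)}Q),\qquad j\in D_r.
\end{equation}

\begin{prop}\label{corner}
For each $r$, the vector $R=(R_j)_{j\in D_r}$ is coordinatewise at most
some convex combination of the points $I^\pi_r$.
\end{prop}

\begin{IEEEproof}
The vectors with this property form a closed, convex, downward closed
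set. If $R$ lay outside it, a separating hyperplane would give weights
$w_j\ge0$ with $w\cdot R>w\cdot I_r^\pi$ for every $\pi$. Let $\pi$ list
the senders by nondecreasing weight. Then $w$ is a nonnegative
combination of the indicator vectors of the final segments $S$ of $\pi$.
For each such $S$, the chain rule and \eqref{region} give
\[
\sum_{j\in S}I^\pi_{r,j}=I(X_S;B_r|X_{D_r\setminus S}Q)
\ge\sum_{j\in S}R_j .
\]
Hence $w\cdot I^\pi_r\ge w\cdot R$, a contradiction.
\end{IEEEproof}

Approximate these $L$ convex combinations by ones whose coefficients are
multiples of $1/T$. Also replace each $p_j(\cdot|q)$ by a nearby
distribution whose values are multiples of $2^{-k}$. By continuity of
entropy, for large enough $T$ and $k$ we obtain orderings
$\pi(r,1),\dots,\pi(r,T)$ of $D_r$ such that, under the new distribution,
\begin{equation}\label{share}
\frac1T\sum_{t=1}^TI_{r,j}^{\pi(r,t)}\ge R_j-\delta
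\qquad(r\in[L],\ j\in D_r).
\end{equation}
The lists of different receivers need not be related in any way.

We pass to binary inputs by Gallager's mapping \cite[p.~208]{G68} and
multilevel coding \cite{IH77}. Write $X_j=f_j(Y_j,Q)$, where
$Y_j=(Y_{j,1},\dots,Y_{j,k})$ and all the bits $Y_{j,a}$ are uniform and
independent of each other and of $Q$. Define binary-input channels
\begin{equation}
W^\pi_{r,j,a}:\;Y_{j,a}\to B_r\,Q\,Y_{P(\pi,j)}\,Y_{j,1}\cdots Y_{j,a-1},
\end{equation}
in which the variables not shown are averaged out. Then
\begin{equation}\label{levels}
\sum_{a=1}^kI(W^\pi_{r,j,a})=I(Y_j;B_r|Y_{P(\pi,j)}Q)=I^\pi_{r,j}.
\end{equation}
The first equality follows from independence and the chain rule. For the
second, note that the state of $B_r$ given $(Y_S,Q)$ depends only on
$(X_S,Q)$, so $H(B_r|Y_SQ)=H(B_r|X_SQ)$ for every set $S$.

\subsection{Polar code performance}

It is convenient to keep all bits random until the very end, and to
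disclose to the receivers the bits that will later be frozen. A
\emph{scheme} of length $n$ consists of
\begin{itemize}
\item for each sender $j$, an invertible linear encoder from a data
vector $U_j\in\bF_2^{kn}$ to a sequence $Y_j^n\in(\bF_2^k)^n$, which is
sent by applying $f_j$ symbol by symbol;
\item sets $\cF_{j,r}\subseteq[kn]$, for $j\in[K]$ and $r\in[L]$;
\item for each receiver $r$, a decoder that is told $Q^n$ and
$U_j[\cF_{j,r}]$ for $j\in D_r$, measures $B_r^n$, and guesses
$(U_j)_{j\in D_r}$.
\end{itemize}
Here the $U_j$ are uniform, $Q^n$ is i.i.d.\ with law $p(q)$, and all of
these are independent. The \emph{error} of the scheme is the sum of the
error probabilities of its $L$ decoders. The \emph{cost} of sender $j$ is
$c_j=\max_r|\cF_{j,r}|/n$, which is at most $k$.

\begin{prop}\label{frame}
Let $\gamma\in(0,1/2)$. For all large powers of two $N$ there is a scheme
of length $TN$ with costs $c_j\le k-R_j+2\delta$ and error at most
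$2LKkTN\,2^{-N^\gamma/2}$. Each encoder consists of $kT$ copies of $G_N$,
and the decoders use successive cancellation.
\end{prop}

\begin{IEEEproof}
Divide the channel uses into $T$ blocks of length $N$, and cut $U_j$ into
strings $U_{j,a,t}\in\bF_2^N$, for $a\in[k]$ and $t\in[T]$. In block $t$,
let the $N$ values of $Y_{j,a}$ be $U_{j,a,t}G_N$. Since $G_N$ is
invertible, all these values are independent and uniform.

Receiver $r$ takes the blocks in turn. In block $t$ it takes the senders
in the order $\pi(r,t)$, and for sender $j$ it takes the strings
$U_{j,1,t},\dots,U_{j,k,t}$ in turn. Consider one string $U_{j,a,t}$. The
systems $B_r$ and symbols $Q$ of this block, together with the true
transforms of the earlier strings of the block, are exactly the output of
$N$ independent uses of $W^{\pi(r,t)}_{r,j,a}$ on the input
$U_{j,a,t}G_N$. We are thus in the setting of Section~\ref{single}. Put
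the indices that are not good for this channel into $\cF_{j,r}$. The
receiver finds the other bits in increasing order by their Helstrom
measurements, using its earlier decisions in place of the true values.

Only finitely many channels occur, and they do not depend on $N$. So the
Fact, \eqref{levels}, and \eqref{share} give
\[
|\cF_{j,r}|\le TN(k-R_j+\delta)+o(N)\qquad(j\in D_r).
\]
For $j\notin D_r$ we take $\cF_{j,r}=\emptyset$. This proves the bound on
the costs.

To bound the error of receiver $r$, condition on $Q^{TN}$ and all the
data, and let $\rho$ be the state it receives. It makes $M\le KkTN$
measurements. Let $\Pi_i$ be the projector for the correct outcome of the
$i$th one when all earlier decisions are correct, and put
$e_i=\tr(\mathbf 1-\Pi_i)\rho$. The success probability is $z^2$, where
$z=\|\Pi_M\cdots\Pi_1\sqrt\rho\|_2$. In place of Sen's union bound
\cite{S11}, the standard telescoping identity
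\[
\mathbf 1-\Pi_M\cdots\Pi_1
=\sum_{i=1}^M\Pi_M\cdots\Pi_{i+1}(\mathbf 1-\Pi_i)
\]
is enough. Multiplying it by $\sqrt\rho$ and using the triangle
inequality gives $1-z\le\sum_i\sqrt{e_i}$, and hence
\[
1-z^2\le2(1-z)\le2\sum_i\sqrt{e_i}.
\]
The mean of $e_i$ is the Helstrom error of a good split channel, which is
at most $2^{-N^\gamma}$. By concavity of the square root, receiver $r$
errs with probability at most $2M2^{-N^\gamma/2}$. Summing over $r$
finishes the proof.
\end{IEEEproof}

For comparison, the monotone chain rules of \cite{A12,HMW16} interleave
the senders within one block. For two senders with data $U^N$ and $V^N$,
the order $U^i,V^N,U_{i+1}^N$ gives the second sender the rate
$I(V^N;B^NU^i)/N$. As $i$ grows, the rate pair moves from one corner to
the other at constant sum rate, in steps of size
$I(V^N;U_{i+1}|B^NU^i)/N\le1/N$. This is the approximation theorem of
\cite[Sec.~III-A]{HMW16}. Such a path must then be scaled to make it
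polarize, and for three senders it is found by a further induction over
sets of senders \cite[Prop.~2]{WS14}. Corner points require none of these
steps.

\section{Universal polar codes for the compound MAC}\label{comp}

We cannot simply freeze $\bigcup_r\cF_{j,r}$, since this union may be
much larger than each of its members. Chaining \cite{HU13,YB14} lets us
pay only for the largest member. We send several frames and disclose the
sum of the bits that one receiver needs in a frame and the bits that
another needs in the preceding frame. The first receiver decodes the
frames forward and the second decodes them backward. For the interference
channel, only the case $L=2$, $s=1$ of the following statement is used.

\begin{prop}\label{chain}
Let $1\le s<L$ and $m\ge1$. Suppose that a scheme has length $n$, costs
$c_j$, and error $\epsilon$, and that $\cF_{j,1}=\dots=\cF_{j,s}$ for all
$j$. Then there is a scheme of length $mn$, with costs at most
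$(1+1/m)c_j$ and error at most $m\epsilon$, in which
$\cF_{j,1}=\dots=\cF_{j,s+1}$ for all $j$. Each new encoder is one layer
of CNOT gates followed by $m$ copies of the old encoder. Each new decoder
runs the old decoder $m$ times and otherwise only adds bits.
\end{prop}

\begin{IEEEproof}
Every sender carries out the following construction with its own sets,
and we omit the index $j$. A decoder can ignore disclosed bits, so we may
enlarge the common set $\cF$ of receivers $1,\dots,s$ and the set $\cF'$
of receiver $s+1$ until both have size $cn$. Then $A=\cF\setminus\cF'$
and $A'=\cF'\setminus\cF$ are disjoint and of equal size.

The new data vector is $(Z^{(1)},\dots,Z^{(m)})$, with
$Z^{(b)}\in\bF_2^{kn}$. In frame $b$ we apply the old encoder to the
vector $U^{(b)}$ that agrees with $Z^{(b)}$ except that
\[
U^{(b)}[A]=Z^{(b)}[A]\oplus Z^{(b-1)}[A']\qquad(2\le b\le m).
\]
This is one layer of CNOT gates, and so it is invertible. It leaves the
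bits in $A'$ unchanged, which gives
\begin{equation}\label{link}
Z^{(b)}[A]=U^{(b)}[A]\oplus U^{(b-1)}[A']\qquad(2\le b\le m).
\end{equation}
To receivers $1,\dots,s+1$ we disclose $Z^{(b)}[\cF]$ for all $b$,
together with $Z^{(m)}[A']$. To a receiver $r>s+1$ we disclose
$Z^{(b)}[\cF_r]$ for all $b$. In both cases this is at most $(m+1)cn$
bits.

A receiver $r\ne s+1$ decodes the frames in the order $1,\dots,m$. On
reaching frame $b$ it knows $U^{(b)}\oplus Z^{(b)}$, which is zero for
$b=1$ and is determined by $U^{(b-1)}$ otherwise. It can therefore
compute $U^{(b)}[\cF_r]$.

Receiver $s+1$ decodes them in the order $m,\dots,1$. It is told
$U^{(b)}[\cF\cap\cF']$ for all $b$, as well as $U^{(m)}[A']$, because the
gates do not change these bits. For $b<m$, \eqref{link} gives
$U^{(b)}[A']=Z^{(b+1)}[A]\oplus U^{(b+1)}[A]$, and both terms are known
by then. It can therefore compute $U^{(b)}[\cF']$.

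Each receiver $r$ does this for every sender in $D_r$. It then has the
bits that its old decoder requires, and runs that decoder on frame $b$ to
obtain $U^{(b)}$ for all these senders. After the last frame it undoes
the CNOT gates.

By invertibility, the vectors $U^{(b)}$ of all senders and frames are
independent and uniform. Condition on them and on $Q^{mn}$. Let
$\eta_{r,b}$ be the probability that the old decoder $r$ errs on frame
$b$ when given the correct disclosed bits. The frames are in a product
state and are measured separately, so the new decoder $r$ succeeds with
probability $\prod_b(1-\eta_{r,b})\ge1-\sum_b\eta_{r,b}$. For each $b$,
the mean of $\sum_r\eta_{r,b}$ is $\epsilon$. The new error is thus at
most $m\epsilon$.
\end{IEEEproof}

Once all receivers use the same sets, the disclosed bits can be frozen.

\begin{thm}\label{network}
Let $(R_1,\dots,R_K)$ be admissible for a network with finite input
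alphabets and finite-dimensional outputs. Let $\delta>0$ and
$\beta\in(0,1/2)$. There is an integer $J$ such that, for all large
powers of two $N$, there is a polar code of length $n=JN$ with rates at
least $R_j-3\delta$ and error probability at most $2^{-n^\beta}$ under
successive cancellation decoding. Encoding takes $O(n\log n)$ operations
as $N\to\infty$.
\end{thm}

\begin{IEEEproof}
Take $T$ and $k$ as in \eqref{share}. Choose $\gamma\in(\beta,1/2)$, and
choose $m$ with $k\bigl((1+1/m)^{L-1}-1\bigr)\le\delta$. Start from
Proposition~\ref{frame} and apply Proposition~\ref{chain} for
$s=1,\dots,L-1$. The resulting scheme has length $n=JN$, where
$J=m^{L-1}T$. Its sets $\cF_{j,r}=\cF_j$ do not depend on $r$. Since the
initial costs are at most $k$, they grow by at most $\delta$ in total,
and so
\[
|\cF_j|\le n(k-R_j+3\delta).
\]
Its error is $O(N2^{-N^\gamma/2})$, which is at most $2^{-n^\beta}$ for
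large $N$.

This error is an average over $Q^n$ and $U_1[\cF_1],\dots,U_K[\cF_K]$.
Fix values of these variables for which the conditional error is at most
the average, and make them part of the code. The remaining bits are still
independent and uniform. Sender $j$ has $kn-|\cF_j|\ge n(R_j-3\delta)$ of
them, and they form its message. The receivers measure different systems,
so the ordinary union bound shows that the error probability of the code
is at most $2^{-n^\beta}$. Each encoder consists of $L-1$ layers of CNOT
gates, $kJ$ copies of $G_N$, and $n$ evaluations of $f_j$.
\end{IEEEproof}

A compound cq-MAC with finitely many members $W_1,\dots,W_L$, where the
receiver knows which member is in use, is a special case. Give receiver
$r$ the output of $W_r$, let the joint output be the tensor product, and
put $D_r=[K]$. For every input distribution, Theorem~\ref{network} then
achieves the whole intersection of the $L$ MAC regions, whether or not
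their sum rates agree. The case $L=1$ gives the rate region of the
cq-MAC.

\section{Interference channel}\label{int}

In the two-user interference channel
$(x_1,x_2)\to\rho^{B_1B_2}_{x_1,x_2}$, receiver $r$ wants the message of
sender $r$. Han and Kobayashi split each message into a private and a
common part. Let $V_1,V_2$ be the private variables of the two senders
and $V_3,V_4$ their common variables. Choose a distribution
$p(q)\prod_{j=1}^4p_j(v_j|q)$ on finite alphabets and maps
\[
x_1=g_1(v_1,v_3,q),\qquad x_2=g_2(v_2,v_4,q).
\]
Put $D_1=\{1,3,4\}$ and $D_2=\{2,3,4\}$, and consider nonnegative rates
$R_1',\dots,R_4'$ that satisfy the fourteen inequalities
\begin{equation}\label{hk}
\sum_{j\in S}R'_j\le I(V_S;B_r|V_{D_r\setminus S}Q),
\end{equation}
where $r\in\{1,2\}$ and $\emptyset\ne S\subseteq D_r$. The
\emph{Han-Kobayashi region} is the closure of the set of all pairs
$(R'_1+R'_3,\,R'_2+R'_4)$ obtained in this way. The form displayed in
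\cite[Sec.~VI]{HMW16} corresponds to constant $Q$.

\begin{thm}\label{main}
Let $(R_1,R_2)$ lie in the Han-Kobayashi region of a two-user
classical-quantum interference channel with finite input alphabets and
finite-dimensional outputs. Let $\delta>0$ and $\beta\in(0,1/2)$. There
is an integer $J$ such that, for all large powers of two $N$, there is a
polar code of length $n=JN$ with rates at least $R_1-\delta$ and
$R_2-\delta$, a successive cancellation decoder at each receiver, and
average error probability at most $2^{-n^\beta}$. Encoding takes
$O(n\log n)$ operations as $N\to\infty$.
\end{thm}

\begin{IEEEproof}
Choose a distribution, maps, and rates satisfying \eqref{hk} such that
$R_1'+R_3'\ge R_1-\delta/2$ and $R_2'+R_4'\ge R_2-\delta/2$. The
inequalities \eqref{hk} say that these rates are admissible for the
four-sender network
\[
(q,v_1,v_2,v_3,v_4)\to
\rho^{B_1B_2}_{g_1(v_1,v_3,q),\,g_2(v_2,v_4,q)}
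\]
with decoding sets $D_1$ and $D_2$. Apply Theorem~\ref{network} with
$\delta/12$ in place of $\delta$, so that each of the four rates loses at
most $\delta/4$. The first sender runs encoders $1$ and $3$ and applies
$g_1$ symbol by symbol. The second runs encoders $2$ and $4$ and applies
$g_2$. Since $\{1,3\}\subseteq D_1$ and $\{2,4\}\subseteq D_2$, each
receiver recovers both parts of its message.
\end{IEEEproof}

\section{Conclusion}\label{concl}

The Han-Kobayashi region follows from single-user polarization, time
sharing carried out separately by each receiver, and one chaining step.
Every measurement is a binary test for a split channel of a single-user
polar code, and non-commutativity is handled by one triangle inequality.

The simplification has a price: we use several polar blocks even for a
single MAC, where a monotone chain rule needs only one, and a receiver
that decodes backward must store its outputs until the last frame
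arrives. As in \cite{HMW16}, no efficient implementation of the quantum
measurements is claimed. Nor do we give an efficient way to find the good
indices or the frozen values.

\end{document}
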